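# High-dimensional online decision-making under competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Goldberg showed that a decision-maker who may act at most $K$ times can behave near-optimally in time polynomial in the horizon $T$, given only a simulator of an arbitrary high-dimensional, path-dependent state. We ask what happens when several such decision-makers compete. The answer depends on whether threats must be credible.

For any fixed number of players, actions and moves, and any fixed accuracy $\epsilon$, we give an algorithm that lists $\epsilon$-Nash equilibria whose payoffs approximate the entire set of equilibrium payoffs. Its runtime is polynomial in $T$ and depends on the dimension only through the cost of a simulator call. Payoffs are general-sum and moves may be simultaneous. The simulation is run in public, so equilibrium is understood with public randomization. In contrast, a subgame-perfect $\epsilon$-equilibrium requires $2^{\Omega(T)}$ simulator calls for a fixed $\epsilon$, even when there are two players with one move each.

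**Key words:** limited moves, competitive dynamic pricing, nonzero-sum stopping games, Nash equilibrium, subgame perfection, simulation, PTAS

## 1. Introduction

Several firms watch the same randomly evolving market. Each may intervene a few times during a long season, and each one's profit depends on the market's whole trajectory and on everybody's interventions. We would like to know which outcomes are stable, and to compute strategies that produce them.

**Example 1 (Competitive pricing).** The paint manufacturer of Chen and Goldberg (henceforth CG) tracks many raw material prices and revises its own price once or twice a year. Give it a rival that follows the same business rule. A price change now also uses up an opportunity to respond to the rival. How much profit can the two firms sustain in equilibrium?

**Example 2 (Contracts with rights on both sides).** The buyer in an energy contract holds a few swing rights, and the seller holds a few interruption rights. Their hedging needs differ, so the game is not zero-sum.

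For one decision-maker, CG reduce the problem to $K$ nested optimal stopping problems and apply the algorithm of Goldberg and Chen (2018). With rivals, that reduction produces nonzero-sum stopping *games*. Such a game has a set of equilibrium payoffs in place of a value. A slight change in one player's continuation payoff can reverse her decision and greatly change her opponent's payoff, so errors can grow in every period. A player with a single move may also randomize in all $T$ periods. This leads to our question.

*Does the limited-move constraint still remove the curse of dimensionality when decision-makers compete?*

### 1.1. Main contributions

- **A polynomial-time approximation scheme (PTAS) for equilibria.** We approximate the set of Nash equilibrium payoffs with public randomization, and implement each listed equilibrium online (Theorem 2). To our knowledge, no bound polynomial in $T$ was known in this model even for two-player nonzero-sum stopping games.

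- **A short list that covers all behavior.** We construct a list of efficiently executable strategy profiles whose length does not depend on $T$ or on the dimension. For every profile, some member of the list pays each player almost as much and offers almost no better deviation (Theorem 1).

- **Hardness of credible threats.** Subgame perfection requires exponentially many calls, already for two players with one move each and a known law for the state (Theorem 3).

The algorithm cuts time into segments. Within a segment it treats a deviating player as a prophet who sees the segment's future. This turns all incentive constraints into a pathwise cost, which an optimal stopping algorithm can minimize.

The prophet gains little unless her continuation value jumps. To deal with jumps, the algorithm hides the real next state among simulated *decoys*, and decides whether to end the segment without knowing which one is real. We prove that the expected number of segments needed is bounded independently of $T$.

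### 1.2. Literature review

The closest work is CG, whose model is the one-player case of ours, together with the stopping algorithm of Goldberg and Chen (2018), which we use as a subroutine. More recently, AmaniHamedani et al. (2026) obtain multiplicative guarantees for stopping under stronger oracles, and Belomestny (2026) determines the simulation cost of a class of discounted control problems with unlimited moves. Both concern one decision-maker.

For general-sum games with a simulator, Kearns et al. (2000) compute near-equilibria by sampled backward induction. Their cost is independent of the state space but exponential in $T$. Brice et al. (2026) decide the approximate existence of equilibria with prescribed payoffs in explicitly given concurrent games, in time exponential in the size of the game. Beveridge and Joshi (2011) give simulation bounds for zero-sum game options. Existence theorems for nonzero-sum stopping games include Shmaya and Solan (2004) and, with public signals, Solan and Solan (2020). The latter use a public signal to select who may stop with small probability, an idea related to our Proposition 2.

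Several other ingredients are classical. Recursions on payoff sets go back to Abreu et al. (1990); see also Feinstein et al. (2022). Judd et al. (2003) approximate such sets along finitely many directions. Littman and Stone (2005) use threats to make equilibrium computation easy in repeated games. Our prophet bound is an information relaxation in the sense of Brown et al. (2010). Hiding an observation among simulations is the device behind Monte Carlo tests (Besag and Clifford 1989). Our lower bound applies a sensitivity argument (Nisan 1991) to a variant of recursive majority (Saks and Wigderson 1986).

### 1.3. Organization

Section 2 sets up the game and Section 3 collects the tools. Section 4 gives the algorithm and the main theorems. Section 5 derives the guarantees from three lemmas, and Section 6 concludes. The longer proofs are in Section 7.

## 2. Model

### 2.1. Formal model description

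There are $N$ players and $T\ge2$ periods. Period $t$ has three steps.

1. A state $x_t\in\mathbb R^d$ is drawn from a Borel kernel, given the earlier states and actions.
2. An independent public signal $\xi_t$, uniform on $[0,1]$, is drawn.
3. Each player $i$ simultaneously chooses either the passive action $p$ or a *move* from a known set $A_{t,i}$, which may be empty.

States, signals and past actions are public. A *history* of length $t$ is $h=(x_1,a_1,\dots,x_t,a_t)$. It is *terminal* if $t=T$, and then the players receive the payoff vector $R(h)$.

A *plan at $h$* is a Borel profile of behavior strategies for the remaining periods. It maps the states, signals and actions observed after $h$ to a mixed action for each player. Given this public information, the players randomize independently. When $h$ is not mentioned, it is the empty history.

For a plan $\sigma$, let $u_i(\sigma)$ be the expected payoff of player $i$. Let $b_i(\sigma)\ge u_i(\sigma)$ be the most she can obtain when the others follow $\sigma$.

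- The plan is an *$\epsilon$-equilibrium* if $b_i(\sigma)\le u_i(\sigma)+\epsilon$ for all $i$. It is an *equilibrium* if this holds with $\epsilon=0$.
- The plan is *$\epsilon$-perfect* if it, and its continuation after every sequence of completed periods, is an $\epsilon$-equilibrium.

### 2.2. Examples

In Example 1 a move is a new price, and $R_i$ is the season's profit of firm $i$. In Example 2 a move exercises a right. Nonzero-sum stopping games are the case $K=1$ with payoffs fixed in the first period in which somebody moves. In all three cases the state is exogenous, although our algorithm does not need this.

### 2.3. Assumptions

**Assumption 1 (Limited moves).** Each player makes at most $K$ moves, and $|A_{t,i}|\le M$.

**Assumption 2 (Simulator).** In time $C\ge1$ one can draw an independent successor state of any history, or evaluate $R$ at any terminal history. Arithmetic operations and elementary random draws take unit time.

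**Assumption 3 (Boundedness).** $R$ takes values in $[0,1]^N$.

Our plans are executed by a single copy of a randomized algorithm, whose coins and simulator outputs are visible to all players. These draws are realized as functions of the signal $\xi_t$. There are no private recommendations, and nothing computed so far is hidden from a deviator. Public randomization is a standard convention in dynamic games (Harris et al. 1995).

**Remark 1.** Some shared randomness is necessary. If two players have no common signal and each makes a bounded number of independent simulator calls, they cannot guarantee a $1/64$-equilibrium, even for $T=2$. Section 7.5 gives the proof.

### 2.4. Additional notation

Vector inequalities and maxima are coordinatewise. A scalar added to a vector is added to each coordinate, and $|\cdot|$ is the Euclidean norm. Let $A(h)$ be the set of feasible joint actions in the period after $h$. Its size is at most $S=(M+1)^N$. Let $\mathbf p$ be the joint action in which all players are passive.

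The *cost* of a plan is
$$c(\sigma)=\big(1-u(\sigma),\ b(\sigma)\big)\in[0,1]^{2N}.$$
We write $z=(z^u,z^b)$ for the two halves of any $z\in\mathbb R^{2N}$.

## 3. Theory and preliminaries

### 3.1. Recursive equations

For a product distribution $q$ on $A(h)$ and vectors $(z_a)_{a\in A(h)}$, define $\Phi(q,(z_a))\in\mathbb R^{2N}$ by
$$\Phi^u=\sum_a q(a)\,z_a^u,\qquad \Phi^b_i=\max_{a_i}\sum_{a_{-i}}q_{-i}(a_{-i})\,\big(z^b_{(a_i,a_{-i})}\big)_i .$$
This map is monotone in $(z_a)$ and commutes with adding a common scalar.

**Proposition 1.** *Let $\sigma$ be a plan at a nonterminal history. Given the next state and signal, let $q$ be its prescription and let $\sigma_a$ be its continuation after $a$. Then*
$$c(\sigma)=\mathbb E\,\Phi\big(q,(c(\sigma_a))_a\big).\tag{1}$$
*Moreover, an equilibrium exists.*

### 3.2. Sparse plans

A period is *quiet* if the plan prescribes $\mathbf p$ with probability one, given the public information. It is *eventful* if it is not quiet, or if somebody moves in it. A plan is *$s$-sparse* if every sequence of states, signals and feasible actions has at most $s$ eventful periods. Sequences involving deviations are included.

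**Proposition 2.** *For every plan $\sigma$ and $\gamma\in(0,1)$, there is an $s$-sparse plan $\sigma'$ with*
$$s=N\lceil K/\gamma^2\rceil+NK,\qquad c(\sigma')\le c(\sigma)+3NK\gamma .$$

Both propositions are proved in Section 7.1.

### 3.3. The optimal stopping subroutine

**Lemma 1** (Goldberg and Chen 2018, Corollary 3; see also CG, Lemma 4). *Let $(\omega_t)_{t\le T}$ be a process in a Euclidean space, and let $Z_t\in[0,1]$ be a measurable function of $\omega_1,\dots,\omega_t$. For each $\zeta\in(0,1)$ there is a randomized stopping time $\tau\le T$ with*
$$\mathbb EZ_\tau\le\inf_{\tau'}\mathbb EZ_{\tau'}+\zeta .$$
*Its decision in each period is computed from the observed path with at most $C_\zeta T^{O(1/\zeta)}$ arithmetic operations, evaluations of $Z$, and simulated continuations of partial paths. Here $C_\zeta$ depends only on $\zeta$.*

## 4. Algorithm

### 4.1. Subroutines

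Fix an integer $r\ge1$ and a tolerance $\zeta\in(0,1)$. We use three finite grids, whose sizes are bounded in terms of $N$, $M$ and $\zeta$.

- $\Lambda$ is $\zeta$-dense, in $\ell_1$, in the probability simplex of $\mathbb R^{2N}$.
- $\mathcal M$ is $\zeta$-dense, in $\ell_1$, among the probability vectors on $\Lambda$.
- $\mathcal Q(h)$ consists of product distributions on $A(h)$. Each marginal ranges over a grid that contains the pure actions and is $(\zeta/N)$-dense in total variation. For inputs in $[0,1]^{2N}$, rounding $q$ to this grid changes each coordinate of $\Phi$ by at most $\zeta$.

For every depth $k\ge0$, history $h$ and index $m\in\mathcal M$, we define a plan $\pi^k_m(h)$ and a deterministic *label* $z^k_m(h)\in[0,1]^{2N}$. We also define a routine $\mathrm{Est}^k(h)$ that estimates these labels.

At a terminal history, every label is $(1-R(h),R(h))$. At depth $0$ and a nonterminal history, every plan is always passive and every label is $(1,\dots,1)$. In both cases $\mathrm{Est}$ is exact.

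Now let $k\ge1$, and let $h$ have length $t_0<T$.

**The decoy process.** Set $h_{t_0}=h$. For $t=t_0+1,\dots,T$, do the following.

1. Draw $r$ independent successors $x_{t,1},\dots,x_{t,r}$ of $h_{t-1}$. We call them *candidates*.
2. For each $j$ and each $a\in A(h_{t-1})$, run $\mathrm{Est}^{k-1}(h_{t-1},x_{t,j},a)$. Call its outputs $\hat z_{t,j,a,m}$.
3. Draw $J_t$ uniformly from $\{1,\dots,r\}$ and set $h_t=(h_{t-1},x_{t,J_t},\mathbf p)$.

Let $\mathcal G_t$ be generated by everything up to step 2 of period $t$. It does not contain $J_t$.

**Scores.** The estimated payoff to player $i$ from a lone move in period $t$, followed by the harshest listed punishment, is
$$X_{t,i}=\max_{a_i\ne p}\ \min_{m\in\mathcal M}\ \big(\hat z^{\,b}_{t,J_t,(a_i,\mathbf p_{-i}),m}\big)_i .\tag{2}$$
We set $X_{t,i}=0$ if she has no feasible move.

An *exit* in period $t$ specifies, for every candidate $j$, a distribution $q_j\in\mathcal Q(h_{t-1})$ and an index $m_{j,a}\in\mathcal M$ for each $a$. Its *score* $Y$ is defined by
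$$y_j=\Phi\big(q_j,(\hat z_{t,j,a,m_{j,a}})_a\big),\qquad \bar y=\frac1r\sum_jy_j,\qquad Y=\Big(\bar y^u,\ \bar y^b\vee\max_{t_0<v<t}X_v\Big).\tag{3}$$
An empty maximum is $0$. The second half of $Y$ is the prophet's payoff.

**Labels.** For $\lambda\in\Lambda$, let $Y^\lambda_t$ be the score of the first exit, in a fixed order, that minimizes $\lambda\cdot Y$. This is a $\mathcal G_t$-measurable vector. Let $\tau_\lambda$ be the stopping time given by Lemma 1 for the costs $\lambda\cdot Y_t^\lambda$. The estimates of step 2 are part of the observed process, so these costs can be evaluated exactly. Define
$$z^k_m(h)=\sum_{\lambda\in\Lambda}m_\lambda\,\mathbb E\,Y^\lambda_{\tau_\lambda}.$$

**Subroutine $\mathrm{Est}^k(h)$.** Estimate each $\mathbb EY^\lambda_{\tau_\lambda}$ by averaging independent runs. Put $\delta_0=\zeta/(TrS)$. By Hoeffding's inequality, $O(\zeta^{-2}\log(2N|\Lambda|/\delta_0))$ runs for each $\lambda$ make all coordinates of all labels accurate to $\zeta$, with probability at least $1-\delta_0$.

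### 4.2. Main algorithms

**Executing $\pi^k_m(h)$.** Publicly draw $\lambda$ from $m$. Then do the following in each period $t$.

1. Put the observed state in a uniformly random position $J_t$, and simulate the other $r-1$ candidates.
2. Compute the estimates $\hat z_{t,j,a,m}$. Consult the rule $\tau_\lambda$ without giving it $J_t$.
3. If the rule stops, take the exit that defines $Y^\lambda_t$ and prescribe $q_{J_t}$. After $a$ is played, switch to the depth-$(k-1)$ plan with index $m_{J_t,a}$.
4. If the rule continues, prescribe $\mathbf p$. If exactly one player moves anyway, switch to the depth-$(k-1)$ plan that attains the minimum in (2) for her move. If several move, switch to a fixed depth-$(k-1)$ plan.

**Computing the list.** Given $\epsilon,\delta\in(0,1)$, set
$$\gamma=\frac{\epsilon}{9NK},\qquad s=N\lceil K/\gamma^2\rceil+NK,\qquad \eta=\frac{\epsilon}{18(s+1)},$$
$$r=\lceil N/\eta^2\rceil,\qquad n=\lceil 3Nr/\eta^3\rceil,\qquad \zeta=\frac{\eta}{6n}.\tag{4}$$
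Let $D=(s+1)n$. The list consists of the plans $\pi_m=\pi_m^D(\emptyset)$ for $m\in\mathcal M$. Run $\mathrm{Est}^D(\emptyset)$, with $\delta$ in place of $\delta_0$ in the outermost averages only. Return its outputs $\hat z_m=(1-\hat u_m,\hat b_m)$.

### 4.3. Main results: performance and complexity

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-\delta$, both of the following hold.*

1. *For every $m$, $c(\pi_m)\le\hat z_m+\epsilon$.*
2. *For every plan $\sigma$, there is an $m$ with $\hat z_m\le c(\sigma)+\epsilon$.*

*Computing the list, and executing one period of any listed plan, each take time at most*
$$C_0\,C\,T^{\kappa}\log(2/\delta),\qquad \kappa=O\big((NK/\epsilon)^{40}\big).$$
*The constant $C_0$ and the length of the list depend only on $N,M,K,\epsilon$.*

**Theorem 2.** *Run the algorithm with accuracy $\epsilon/4$, and retain the plans with $\hat b_m\le\hat u_m+\epsilon/2$. With probability at least $1-\delta$, all of the following hold.*

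1. *At least one plan is retained.*
2. *Every retained plan is an $\epsilon$-equilibrium, and $\|u(\pi_m)-\hat u_m\|_\infty\le\epsilon$.*
3. *For every equilibrium $\sigma$, some retained plan has $\|u(\pi_m)-u(\sigma)\|_\infty\le\epsilon$.*

In particular, one can select an $\epsilon$-equilibrium whose average payoff is at least that of the best equilibrium, less $3\epsilon$.

**Theorem 3.** *Let $N=2$, $K=M=1$ and $T\ge6$. Suppose that, on every instance, an algorithm outputs a $(1/2000)$-perfect plan with probability at least $2/3$. Then on some instance, producing the plan and executing its first period take at least $2^{\lfloor T/6\rfloor}/4$ simulator calls in expectation. This holds even if the states are independent with known laws and moves are never simultaneous.*

**Remark 2.** The exponent $\kappa$ is far too large for practice, and we have not optimized it. It is nevertheless polynomial in $K/\epsilon$, whereas the one-player exponent in CG is a tower whose height grows with $K$. The reason is that we treat recursive estimates as part of the observed process, so a single tolerance $\zeta$ serves at every depth.

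## 5. Analysis

Throughout this section, $r$, $n$ and $\zeta$ are as in (4).

### 5.1. The labels are valid

**Lemma 2.** *For all $k$, $h$ and $m$, we have $c(\pi^k_m(h))\le z^k_m(h)+2k\zeta$.*

This holds because an actual deviator earns no more than the prophet in (3). The proof is in Section 7.2.

### 5.2. The labels cover all sparse plans

**Lemma 3.** *Let $s\ge0$ be any integer, let $\sigma$ be an $s$-sparse plan at $h$, and let $k\ge(s+1)n$. Then some $m$ satisfies*
$$z^k_m(h)\le c(\sigma)+6(s+1)\eta .$$

This is the main step. During quiet periods, the best-response values of $\sigma$ form a bounded supermartingale, so they change significantly only a bounded number of times in expectation. Ending a segment whenever any candidate shows such a change multiplies that number by at most $r$. Averaging over the candidates then leaves the prophet almost nothing to exploit. The proof is in Section 7.3.

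### 5.3. Computational and sampling complexity

**Lemma 4.** *Running $\mathrm{Est}^k$, or executing one period of a depth-$k$ plan, takes time at most $C\,(C_1T^{O(1/\zeta)})^{k+1}$. Here $C_1$ depends only on $N,M,r,\zeta$.*

*Proof.* A continuation of the decoy process needs at most $Tr$ state samples and $TrS$ calls to $\mathrm{Est}^{k-1}$. Evaluating $Y^\lambda_t$ requires a running maximum and a search over a number of exits that does not depend on $T$. Lemma 1 multiplies these costs by $C_\zeta T^{O(1/\zeta)}$. The number of periods and the number of independent runs contribute a further factor $O(T\log T)$, with a constant depending on $N,M,r,\zeta$. Induction on $k$ finishes the proof. Q.E.D.

### 5.4. Proof of the main results

*Proof of Theorem 1.* With probability at least $1-\delta$, every coordinate of every $\hat z_m$ is within $\zeta$ of its label. Assume this event.

Lemma 2 gives part 1, since $2D\zeta+\zeta=\epsilon/54+\zeta\le\epsilon$. For part 2, apply Proposition 2 and then Lemma 3. The total error is at most
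$$3NK\gamma+6(s+1)\eta+\zeta=\tfrac23\epsilon+\zeta\le\epsilon .$$
Lemma 4 gives the runtime, with exponent
$$O(D/\zeta)=O(sN^4\eta^{-11})=O(N^{40}K^{36}\epsilon^{-35}).$$
Q.E.D.

*Proof of Theorem 2.* Work on the event of Theorem 1, with accuracy $\epsilon/4$. A retained plan satisfies
$$\hat u_m-\epsilon/4\le u(\pi_m)\le b(\pi_m)\le\hat b_m+\epsilon/4\le\hat u_m+3\epsilon/4 .$$
This proves part 2.

If $\sigma$ is an equilibrium with payoff $v$, then $b(\sigma)=u(\sigma)=v$. Hence some $m$ has $\hat u_m\ge v-\epsilon/4$ and $\hat b_m\le v+\epsilon/4$. This plan is retained, and the displayed chain gives $v-\epsilon/2\le u(\pi_m)\le v+\epsilon/2$. This proves part 3. Part 1 follows because an equilibrium exists. Q.E.D.

Theorem 3 is proved in Section 7.4.

## 6. Conclusion

Under the limited-move constraint, the set of Nash equilibrium payoffs with public randomization can be approximated in time polynomial in the horizon, whatever the state dynamics. Subgame-perfect behavior cannot be computed in that time, even with one move per player.

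We leave two questions open. We do not know whether the dependence on $1/\epsilon$ can be made polynomial. We also do not know whether the public signals during play can be replaced by randomness shared once, before play begins.

## 7. Technical appendix

### 7.1. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The first half of (1) is the tower property. The second half is the Bellman equation for player $i$ against $\sigma_{-i}$. Her action sets are finite, so measurable maximizers exist.

The Nash correspondence of finite games has a closed graph and nonempty compact values, so it has a Borel selection. Backward induction with this selection gives a plan with $b=u$, by (1). Q.E.D.

*Proof of Proposition 2.* We first round small move probabilities and then truncate.

**Rounding.** Split each signal into two independent uniform variables, and give the first to $\sigma$. If $\sigma$ asks player $j$ to move with probability $\rho\in(0,\gamma)$, publicly replace $\rho$ by $\gamma$ with probability $\rho/\gamma$, and by $0$ otherwise. Keep the conditional law of her move. Use the second variable to do this independently across players.

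Call the resulting plan $\tilde\sigma$ and its prescription $\tilde q$. Averaged over the rounding, $\tilde q$ has mean $q$ and $\tilde q_{-i}$ has mean $q_{-i}$. Also, $\tilde q_{-i}$ is always within $N\gamma$ of $q_{-i}$ in total variation. The first fact and (1) give $u(\tilde\sigma)=u(\sigma)$.

We show by backward induction that
$$b_i(\tilde\sigma)\le b_i(\sigma)+2N\gamma k_i,$$
where $k_i$ is the number of moves player $i$ has left. Condition on the state and the first variable. Put $\beta=\Phi^b_i(q,(c(\sigma_a))_a)$ and
$$e=\sum_{a_{-i}}(\tilde q_{-i}-q_{-i})(a_{-i})\,b_i(\sigma_{(p,a_{-i})}).$$
Then $e$ has mean zero and $|e|\le N\gamma$. Staying passive earns at most $\beta+e+2N\gamma k_i$. Moving earns at most
$$\beta+N\gamma+2N\gamma(k_i-1)\le\beta+e+2N\gamma k_i .$$
Taking the maximum and then the expectation completes the induction.

**Truncation.** Call a period *live for $j$* if $\tilde\sigma$ gives her a positive probability of moving. That probability is at least $\gamma$. If she follows $\tilde\sigma$, her expected number of live periods is therefore at most $K/\gamma$, whatever the others do. By Markov's inequality, this number exceeds $L=\lceil K/\gamma^2\rceil$ with probability at most $\gamma$.

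Let $\sigma'$ make each player passive forever after her $L$-th live period. Play under $\sigma'$ and under $\tilde\sigma$ can be coupled to agree with probability at least $1-N\gamma$. The same is true when one player uses a fixed deviation against both. Hence $c(\sigma')\le c(\tilde\sigma)+N\gamma\le c(\sigma)+3NK\gamma$.

Along every sequence, $\sigma'$ has at most $NL$ periods that are not quiet and at most $NK$ periods containing a move. Q.E.D.

### 7.2. Proof of Lemma 2

Let $\mathsf{Bad}$ be the event that some estimate in step 2 of the decoy process differs from its label by more than $\zeta$ in some coordinate. A union bound gives
$$\mathbb P(\mathsf{Bad})\le TrS\delta_0=\zeta.\tag{5}$$

We use induction on $k$. The claim is immediate at depth $0$ and at terminal histories. The direction $\lambda$ is announced before anyone acts, so the cost of $\pi^k_m(h)$ is the $m$-average of the costs for fixed $\lambda$. Fix $\lambda$, and write $\tau=\tau_\lambda$ and $Y=Y^\lambda_\tau$.

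Given the past, the observed state and the $r-1$ simulated states are i.i.d. After the random insertion, $J_t$ is therefore uniform and independent of the ordered candidates, of their estimates, and of the stopping rule's draws. So the plan generates a copy of the decoy process until it switches to depth $k-1$. Extend this copy, together with the stopping rule, to time $T$ by independent simulation. Its law does not depend on any player's strategy.

Put $\Omega=(2k-1)\zeta+1_{\mathsf{Bad}}$, so that $\mathbb E\Omega\le2k\zeta$. By induction, each depth-$(k-1)$ plan considered in step 2 has cost at most its estimate plus $\Omega$. Let $y^*_j$ be the vector $y_j$ of the exit at time $\tau$, computed with true costs in place of estimates. Then $y_j^*\le y_j+\Omega$.

If all players comply, then
$$1-u=\mathbb E\,(y^*_{J_\tau})^u=\mathbb E\,\frac1r\sum_j(y_j^*)^u\le\mathbb EY^u+2k\zeta .$$

Now let player $i$ use any strategy. Let $V$ be the event that she moves before $\tau$.

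- On $V$, if she first moves in period $v$, her conditional expected payoff is at most the value of $b_i$ for the punishment plan. This value is at most $X_{v,i}+\Omega\le Y^b_i+\Omega$.
- On $V^c$, her conditional expected payoff is at most $(y^*_{J_\tau})^b_i$. The event $V^c\cap\{\tau=t\}$ and the vectors $y^*_j$ are determined without $J_t$. In expectation we may therefore replace $y^*_{J_\tau}$ by its average over $j$, whose relevant coordinate is at most $\bar y^b_i+\Omega\le Y^b_i+\Omega$.

Her expected payoff is thus at most $\mathbb EY^b_i+2k\zeta$. Q.E.D.

### 7.3. Proof of Lemma 3

We first show that the algorithm does almost as well as any way of choosing an exit.

**Lemma 5.** *In the depth-$k$ decoy process from $h$, choose a stopping time and an exit using $(\mathcal G_t)$ and additional independent randomness. Let $v$ be the expected score. Then some $m$ satisfies $z^k_m(h)\le v+3\zeta$.*

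*Proof.* Write $v_\lambda=\mathbb EY^\lambda_{\tau_\lambda}$. Independent randomness does not improve an optimal stopping value. Lemma 1 therefore gives $\lambda\cdot(v_\lambda-v)\le\zeta$ for all $\lambda\in\Lambda$.

By the density of $\Lambda$, every $\mu$ in the simplex has some $\lambda\in\Lambda$ with $\mu\cdot(v_\lambda-v)\le2\zeta$. By the minimax theorem, some convex combination of the $v_\lambda$ is at most $v+2\zeta$. Rounding its weights to $\mathcal M$ costs another $\zeta$. Q.E.D.

**The reference run.** Let $\sigma$ be a plan at a nonterminal history $h$ of length $t_0$. We follow $\sigma$ along the decoy process. Attach an independent uniform signal to each candidate, and set $\sigma_{t_0}=\sigma$.

Given candidate $j$ and its signal, the plan $\sigma_{t-1}$ has a prescription $q_{t,j}$ and continuations $\sigma_{t,j,a}$. Define
$$F_{t,j}=\Phi\big(q_{t,j},(c(\sigma_{t,j,a}))_a\big),\qquad \sigma_t=\sigma_{t,J_t,\mathbf p},$$
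$$B_t=F^b_{t,J_t},\qquad W_t=b(\sigma_t),\qquad g_t=\frac1r\sum_jF^b_{t,j}-W_{t-1}.$$
By (1), given the past, the $F_{t,j}$ are i.i.d. with mean $c(\sigma_{t-1})$. None of these objects involves the estimates or the depth.

Call a candidate *final* if $t=T$ or if $q_{t,j}$ is not the point mass at $\mathbf p$. Let $\theta$ be the first period in which the selected candidate $J_t$ is final. For $t<\theta$, the definition of $\Phi$ gives
$$c(\sigma_t)\le F_{t,J_t},\qquad b_i\big(\sigma_{t,J_t,(a_i,\mathbf p_{-i})}\big)\le B_{t,i}\quad\text{for all feasible }a_i.\tag{6}$$

We divide the periods up to $\theta$ into *segments*. The first segment has *anchor* $w=W_{t_0}$. A candidate is *marked* if it is final, or if one of $F^b_{t,j}$ and $b(\sigma_{t,j,\mathbf p})$ is at sup-distance more than $\eta$ from the current anchor.

A segment ends in the first period containing a marked candidate, whether or not that candidate is selected. If it ends at $t<\theta$, the next segment has anchor $W_t$. Let $\nu\ge1$ be the number of segments, and define
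$$\Delta_l(\sigma)=\mathbb P(\nu>l)+\frac1\eta\,\mathbb E\sum_{t_0<t\le\theta}|g_t|^2 .$$

**Lemma 6.** *For every $\sigma$, we have $\Delta_n(\sigma)\le2\eta$.*

*Proof.* By (6), the sequence
$$W_{t_0},\ B_{t_0+1},\ W_{t_0+1},\ \dots,\ W_{\theta-1},\ B_\theta,$$
held constant afterwards, is a supermartingale in $[0,1]^N$.

If $U$ is a supermartingale in $[0,1]$, then $1-U$ is a nonnegative submartingale. For bounded stopping times $\rho\le\rho'$, this gives
$$\mathbb E(U_{\rho'}-U_\rho)^2\le\mathbb E(1-U_{\rho'})^2-\mathbb E(1-U_\rho)^2 .$$
Hence, along any increasing sequence of stopping times, the squared increments of our vector sequence have expected sum at most $N$.

The candidates are conditionally i.i.d., and the event $\{t\le\theta\}$ is known before period $t$. Therefore
$$\mathbb E\sum_{t\le\theta}|g_t|^2=\frac1r\,\mathbb E\sum_{t\le\theta}|B_t-W_{t-1}|^2\le\frac Nr\le\eta^2 .$$

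Suppose the selected candidate is marked in a period $t<\theta$ with anchor $w$. Then
$$|B_t-w|^2+|W_t-B_t|^2\ge\eta^2/2 .$$
These terms are squared increments of the sequence sampled at $B_t$ and $W_t$ at every segment end. Counting period $\theta$ as well, the expected number of periods whose selected candidate is marked is at most $1+2N/\eta^2$.

Given the past, the probability that some candidate is marked is at most $r$ times the probability that the selected one is. Hence $\mathbb E\nu\le3Nr/\eta^2$, and Markov's inequality gives $\mathbb P(\nu>n)\le\eta$. Q.E.D.

*Proof of Lemma 3.* Labels are exact at terminal histories, so assume that $h$ is nonterminal. We use induction on $s$. Put $\chi=6s\eta$. We may assume the following.

**(H)** If a plan is $(s-1)$-sparse, or is at a terminal history, then at every depth at least $sn$ some label is at most its cost plus $\chi$.

For $s=0$, only the terminal case of (H) arises.

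Put $E_l=\chi+3\eta+6l\zeta$. We prove the following statement by a second induction, on $l=0,\dots,n$.

**(I$_l$)** If $\sigma$ is an $s$-sparse plan at a nonterminal $h$ and $k\ge sn+l$, then some $m$ satisfies $z^k_m(h)\le c(\sigma)+E_l+\Delta_l(\sigma)$.

The lemma follows from (I$_n$), since $E_n=\chi+4\eta$ and $\Delta_n\le2\eta$. Statement (I$_0$) holds because $\Delta_0\ge1$.

Let $l\ge1$. Stop the depth-$k$ decoy process at the end $\tau$ of the first segment of the reference run. This decision does not use $J_\tau$. Choose the exit as follows.

- **Candidate $j$ is final.** Round $q_{\tau,j}$ to the grid. Each $\sigma_{\tau,j,a}$ is $(s-1)$-sparse or terminal, so choose $m_{j,a}$ by (H). Put $\psi_j=0$.
- **Candidate $j$ is not final.** Prescribe $\mathbf p$. Choose $m_{j,\mathbf p}$ by applying (I$_{l-1}$) to $\sigma_{\tau,j,\mathbf p}$. For $a\ne\mathbf p$ the plan $\sigma_{\tau,j,a}$ is $(s-1)$-sparse, so choose $m_{j,a}$ by (H). Put $\psi_j=\Delta_{l-1}(\sigma_{\tau,j,\mathbf p})$.

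Taking the first suitable index makes these choices measurable. Outside $\mathsf{Bad}$, the properties of $\Phi$ give
$$y_j\le F_{\tau,j}+\psi_j+E_{l-1}+2\zeta.\tag{7}$$
One $\zeta$ accounts for estimation and the other for rounding.

We next bound the prophet's earlier opportunities. For $t_0<v<\tau$, the selected candidate is unmarked. By (H) and (6), outside $\mathsf{Bad}$,
$$X_v\le B_v+\chi+\zeta\le w+\eta+\chi+\zeta .$$
Also $W_{\tau-1}\ge w-\eta$, so
$$\frac1r\sum_jF^b_{\tau,j}\ge w-\eta-|g_\tau| .$$
Since $|g_\tau|\le\eta+|g_\tau|^2/\eta$, these two bounds give
$$X_v\le\frac1r\sum_jF^b_{\tau,j}+\chi+3\eta+\zeta+\frac{|g_\tau|^2}{\eta}.\tag{8}$$

Scores never exceed $1$. By (7) and (8), the score of our exit therefore always satisfies
$$Y\le\frac1r\sum_j(F_{\tau,j}+\psi_j)+E_{l-1}+2\zeta+\frac{|g_\tau|^2}{\eta}+1_{\mathsf{Bad}} .$$

Take expectations. The stopping decision does not use $J_\tau$, so the average over $j$ may be replaced by the term $j=J_\tau$. Optional stopping, with (1) and (6), gives $\mathbb EF_{\tau,J_\tau}\le c(\sigma)$.

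On $\{\tau<\theta\}$, the remainder of the run is a fresh reference run for $\sigma_\tau$, with $\nu-1$ segments. On $\{\tau=\theta\}$, we have $\psi_{J_\tau}=0$. Hence
$$\mathbb E\big[\psi_{J_\tau}+|g_\tau|^2/\eta\big]\le\Delta_l(\sigma).$$

Together with (5), this gives
$$\mathbb EY\le c(\sigma)+E_{l-1}+3\zeta+\Delta_l(\sigma).$$
Lemma 5 adds $3\zeta$ and proves (I$_l$). Q.E.D.

### 7.4. Proof of Theorem 3

We use payoffs in $[0,9]$ and tolerance $\epsilon'=9/2000$. Dividing by $9$ gives the stated normalization.

**The instances.** Let $H=\lfloor T/6\rfloor$. Assign $P=(9,3)$ or $Q=(3,9)$ to each vertex of the complete ternary tree of height $H$. Call the assignment *admissible* if every internal vertex has exactly one child with its own value. The children of a $P$-vertex then average to $(5,7)$, and those of a $Q$-vertex average to $(7,5)$.

Play starts at the root and spends six periods at each internal vertex. In each of the first five, one player may accept the offer shown in the table. In the sixth, nobody can move, and a uniform state in $\{1,2,3\}$ selects a child. All other states are constant, and leftover periods are idle.

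The first accepted offer is the payoff vector. If no offer is accepted, the payoff is the value of the leaf reached. Only the leaf values are unknown to the algorithm.

| Period in block | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Player who may move | 2 | 1 | 2 | 1 | 2 | none |
| Offer | (9,3) | (1,0) | (0,8) | (3,9) | (0,6) | none |
| Value at a $P$-vertex | **(9,3)** | **(1,0)** | **(0,8)** | (5,7) | (5,7) | (5,7) |
| Value at a $Q$-vertex | (3,9) | (3,9) | (3,9) | **(3,9)** | **(0,6)** | (7,5) |

The last two rows are the backward-induction values at the start of each period, computed from right to left. Bold entries mark acceptance. Every decision is strict, with margin at least $1$.

**Approximately perfect plans follow the table.** Fix an $\epsilon'$-perfect plan and a decision period before which no offer has been accepted. Suppose that, for every signal, the payoff after declining is within $1/2$ of the table's next entry in the sup norm.

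The table's decision is then better for the mover by at least $1/2$. She could take it surely and follow the plan afterwards, so the plan takes the other decision with probability at most $2\epsilon'$. Put $\alpha=18\epsilon'$. The error at the start of the period is at most $\alpha$ if the table accepts. It is at most the next period's error plus $\alpha$ if the table declines.

We claim that, as long as no offer has been accepted, the error at the start of every block is at most $4\alpha$ for all past signals. The error is zero at the leaves. Assume the claim for the children of a vertex. The errors in periods $6,5,\dots,1$ are then bounded by

- $4\alpha,\ 5\alpha,\ 6\alpha,\ \alpha,\ \alpha,\ \alpha$ at a $P$-vertex;
- $4\alpha,\ \alpha,\ \alpha,\ 2\alpha,\ 3\alpha,\ 4\alpha$ at a $Q$-vertex.

Each step is justified because $6\alpha=0.486<1/2$. This proves the claim.

In the first period, player 2 therefore accepts with probability at least $0.991$ if the root has value $P$. She accepts with probability at most $0.009$ if it has value $Q$. Running the algorithm and executing one period thus identifies the root's value with probability at least $\frac23\cdot0.991>0.66$.

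**Counting calls.** Fix an admissible assignment. Exactly $2^H$ leaves have a path from the root along which the values alternate. Exchanging $P$ and $Q$ along one such path gives another admissible assignment. It has the opposite root value, and its game differs from the original only at that leaf.

Couple the runs on these two games. They agree until that leaf's payoff is queried, and their answers must differ with probability at least $0.32$. On the original instance, each of these $2^H$ leaves is therefore queried with probability at least $0.32$. One call queries at most one leaf, so the expected number of calls exceeds $2^H/4$. Q.E.D.

### 7.5. Proof of Remark 1

We use a coordination game of the kind studied by Carlsson and van Damme (1993). Both players may move in period 1. The state $x$ in period 2 is Bernoulli with unknown mean $\mu$. A passive player receives $1/2$, and a player who moves receives $(3x+1_{\{\text{the other moves}\}})/4$.

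With boundedly many independent calls, the players move independently, with probabilities $q_1(\mu)$ and $q_2(\mu)$ that are polynomials in $\mu$. Put $y=2-3\mu$. The gain to player $i$ from moving is $(q_j-y)/4$, where $j\ne i$. A $1/64$-equilibrium therefore requires
$$q_i\,(y-q_j)\le\tfrac1{16},\qquad(1-q_i)(q_j-y)\le\tfrac1{16}.$$

Both probabilities are thus at most $1/16$ at $\mu=0$, and at least $15/16$ at $\mu=1$. By continuity, there are $\mu_1<\mu_2$ with $\max_iq_i(\mu_1)=1/4$ and $\min_iq_i(\mu_2)=3/4$. The first inequality gives $y(\mu_1)\le1/2$, and the second gives $y(\mu_2)\ge1/2$. This is impossible, because $y$ is strictly decreasing. Q.E.D.

## References

Abreu D, Pearce D, Stacchetti E (1990) Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58.

AmaniHamedani A, Aouad A, Işık S, Kesselheim T, Saberi A (2026) Bayesian optimal stopping: Invincible prophets and achievable philosophers. arXiv:2611.26829.

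Belomestny D (2026) The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076.

Besag J, Clifford P (1989) Generalized Monte Carlo significance tests. *Biometrika* 76.

Beveridge C, Joshi M (2011) Monte Carlo bounds for game options including convertible bonds. *Management Science* 57.

Brice L, Henzinger TA, Thejaswini KS (2026) Algorithms for equilibria in concurrent stopping games. arXiv:2607.24219.

Brown DB, Smith JE, Sun P (2010) Information relaxations and duality in stochastic dynamic programs. *Operations Research* 58.

Carlsson H, van Damme E (1993) Global games and equilibrium selection. *Econometrica* 61.

Chen Y, Goldberg DA. A new approach to high-dimensional online decision-making. Manuscript, Cornell University. Cited as CG.

Feinstein Z, Rudloff B, Zhang J (2022) Dynamic set values for nonzero-sum games with multiple equilibriums. *Mathematics of Operations Research* 47.

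Goldberg DA, Chen Y (2018) Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227. Later titled *Polynomial time algorithm for optimal stopping with fixed accuracy*.

Harris C, Reny P, Robson A (1995) The existence of subgame-perfect equilibrium in continuous games with almost perfect information: A case for public randomization. *Econometrica* 63.

Judd KL, Yeltekin S, Conklin J (2003) Computing supergame equilibria. *Econometrica* 71.

Kearns M, Mansour Y, Singh S (2000) Fast planning in stochastic games. *Proceedings of UAI*.

Littman ML, Stone P (2005) A polynomial-time Nash equilibrium algorithm for repeated games. *Decision Support Systems* 39.

Nisan N (1991) CREW PRAMs and decision trees. *SIAM Journal on Computing* 20.

Saks M, Wigderson A (1986) Probabilistic Boolean decision trees and the complexity of evaluating game trees. *Proceedings of FOCS*.

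Shmaya E, Solan E (2004) Two-player nonzero-sum stopping games in discrete time. *Annals of Probability* 32.

Solan E, Solan ON (2020) Quitting games and linear complementarity problems. *Mathematics of Operations Research* 45.
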